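\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\B{{\bf B}} \def\E{{\bf E}} \def\HH{{\bf H}} \def\I{{\bf I}}
\def\J{{\bf J}} \def\K{{\bf K}} \def\Q{{\bf Q}} \def\R{{\bf R}}
\def\SM{{\bf S}} \def\U{{\bf U}} \def\one{{\bf 1}}
\def\bb{{\bf b}} \def\cc{{\bf c}} \def\dd{{\bf d}} \def\e{{\bf e}}
\def\g{{\bf g}} \def\kk{{\bf k}} \def\m{{\bf m}} \def\n{{\bf n}}
\def\vv{{\bf v}} \def\Om{\boldsymbol{\Omega}}
\def\rd{{\rm d}} \def\Tr{{\rm T}} \def\eps{\varepsilon} \def\Err{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{The Order of the Best Pointing Accuracy of Spacecraft Using Only Magnetic Torques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magnetic coils produce no torque along the geomagnetic field. Linearized attitude
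models therefore predict a pointing error under disturbances that no coil strength can
remove. We determine, up to constant factors, the best worst-case error of the
nonlinear system as the bound $M$ on the dipole moment grows. We assume a known rigid
body that is not flat, a periodic environment, full state information, and coils that
respond instantly. The task is to follow a smooth, eventually periodic attitude profile
under an unknown bounded torque. If the inertial direction of the field is constant,
the error stays bounded away from zero. Otherwise its order is exactly $M^{-1/3}$,
$M^{-1/5}$, or $M^{-1/7}$, and explicit conditions decide which. Inertial pointing
always gives $M^{-1/5}$. For nadir pointing on an inclined circular orbit in a dipole
field, with a principal pitch axis, the sign of one product of inertia decides between
$M^{-1/3}$ and $M^{-1/5}$.
\end{abstract}

\section{Introduction}

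Magnetic coils are among the cheapest and most durable attitude actuators, and many
small satellites carry no others. Their weakness is accuracy. Errors of $0.4$ to $5$
degrees are regarded as typical, and they are attributed to the absence of torque along
the local field \cite{zhou10}. Designs based on periodic LQR \cite{psiaki01},
$H_\infty$ methods \cite{zl11}, Lyapunov theory \cite{la04}, and trajectory optimization
\cite{gm19,msc26} work around this defect by using the change of the field along the
orbit. Each shows what one controller can do. None shows how accurate the best possible
controller is, or how much is gained by installing stronger coils.

The known structural results concern controllability. Bhat \cite{bhat05} gave
sufficient conditions for the nonlinear system. Yang \cite{yang16}, whose paper is our
starting point, gave explicit conditions on the orbit and on a diagonal inertia matrix
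for the linearized nadir pointing model, in order to justify the LQR and $H_\infty$
designs. Yevgenieva, Zuyev, and Kalosha \cite{yzk24} studied local controllability on
an equatorial orbit by Lie brackets, and Misra, Wisniewski, and Zuyev \cite{mwz22} used
oscillating magnetic controls for stabilization. Controllability says that an attitude
can be reached. It does not say how closely that attitude can be held while a
disturbance keeps acting.

Fast oscillations are a classical way to follow curves that a system cannot follow
exactly. They have been used for driftless systems \cite{liu97,ms03} and for
underactuated mechanical systems \cite{ms05,bs09}. The cost of staying near a curve of
finite length is studied in \cite{jean01,mp25}, where it is governed by the orders of
Lie brackets. We borrow this idea, together with the coning effect of rigid body
kinematics \cite{gr58}. Our problem has an infinite horizon and an unknown disturbance,
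and bracket orders alone turn out not to determine the answer.

In this paper, we find the order of the best worst-case pointing error over all causal
controllers with dipole moment at most $M$. Under assumptions (A1)--(A3) below, for a
fixed disturbance bound and a field whose direction is not constant, this order is
\[
M^{-1/3} \ \mbox{ if } \lambda<0, \qquad M^{-1/5} \ \mbox{ if } \lambda\ge 0,
\qquad M\to\infty ,
\]
except in one explicitly described degenerate case with $\lambda>0$, where it is
$M^{-1/7}$. The number $\lambda$ is an orbit average computed from the inertia, the
field, and the desired attitude. In particular, the error can be made arbitrarily
small, which is impossible in the linearized model.

The reason is as follows. A small coning motion makes the body act as its own momentum
wheel, and this wheel can absorb the torque along the field. The stored momentum grows
or decays at the mean rate $\lambda$. If it decays, coning is enough. If it does not,
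the momentum must be removed by an effect of higher order in the amplitude, which is
more expensive. Nadir pointing with a diagonal inertia matrix, the case considered in
\cite{yang16}, lies exactly on the boundary $\lambda=0$.

Section 2 describes the nonlinear model and reduces it to a normal form. Section 3
proves the lower bounds, constructs a feedback that attains them, and collects the
results in Theorem \ref{main}. Section 4 concludes.

\section{The nonlinear time-varying model}

Let $\J$ be the inertia matrix in the body frame, and let $\R\in SO(3)$ be the rotation
from the body frame to the inertial frame. Vectors are written in the inertial frame
unless we say otherwise. Let $\Om$ be the angular velocity, $\HH$ the angular momentum,
and $\vv^\times$ the matrix of the cross product with $\vv$. The model is
\begin{equation}
\dot\R=\Om^\times\R,\qquad \HH=\I\Om,\qquad \I=\R\J\R^{\Tr},\qquad
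\dot\HH=\m\times\bb(t)+\g(t,\R)+\dd(t).
\label{model}
\end{equation}
Here $\m$ is the dipole moment of three coils, $\bb$ is the geomagnetic field, $\g$ is
a known torque such as the gravity gradient torque, and $\dd$ is an unknown measurable
disturbance. We require $|\m|\le M$ and $|\dd|\le\delta$, where, in fixed units,
$M\ge1$ and $0<\delta\le1$. We assume the following.
\begin{itemize}
\item[(A1)] The principal moments $J_1,J_2,J_3$ satisfy the strict triangle
inequalities. This holds for every body that does not lie in a plane.
\item[(A2)] The functions $\bb$ and $\g$ are smooth and $T$-periodic in $t$, and $\bb$
never vanishes.
\item[(A3)] The desired attitude $\R_*(t)$ is smooth on $[0,\infty)$ and $T$-periodic
for $t\ge t_*$. With $\HH_*$ denoting its angular momentum, the initial state is
$(\R_*(0),\HH_*(0))$.
\end{itemize}
Any given initial state is covered by (A3), since $\R_*$ may begin with an arbitrary
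slew. We write $\langle\cdot\rangle$ for the mean over $[t_*,t_*+T]$. Positive
constants $c$, $C$, and the constants in $O(\cdot)$, depend only on
$\J,\bb,\g,\R_*$ and may change from line to line. Put
\[
\n=\bb/|\bb|,\qquad f=\n\cdot(\g(t,\R_*)-\dot\HH_*),\qquad \eta=\delta+\sup|f| .
\]
Thus $\eta$ bounds the load along the field.

Let $\one$ be the identity matrix, and define the commuting symmetric matrices
\[
\E=(\tr\J)\one-2\I,\qquad \K=\E\I .
\]
Their eigenvalues are $E_1=J_2+J_3-J_1$ and $K_1=J_1E_1$, and similarly for the other
indices. They satisfy
\[
K_1-K_3=(J_3-J_1)E_2,\qquad K_2+K_3-K_1=E_2E_3 .
\]
By (A1), the matrices $\E$, $\K$, and $(\tr\K)\one-2\K$ are positive definite, and $\K$
has the same eigenspaces as $\I$. Define the following functions of $(t,\R)$:
\begin{equation}
\rho=\frac{\dot\n\cdot\K\n}{\n\cdot\K\n},\qquad \cc=\dot\n-\rho\n,\qquad
\kk=\E\cc-\frac{(\K\n\times\cc+\K\cc\times\n)\times\I\n}{\n\cdot\K\n}.
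\label{rhok}
\end{equation}
Note that $\kk\cdot\I\n=\cc\cdot\K\n=0$. The accuracy will be decided by
\begin{equation}
\rho_*(t)=\rho(t,\R_*(t)),\qquad \lambda=\langle\rho_*\rangle,\qquad
\kk_*(t)=\kk(t,\R_*(t)).
\label{lambda}
\end{equation}
The first lemma shows that $\kk$ cannot vanish to second order while the field turns.
This is why only three exponents occur.

\begin{lemma}\label{simple}
If $\dot\n(t)\ne0$ and $\kk(t,\R)=0$, then the derivative of
$\kk(t,e^{z\n^\times}\R)$ at $z=0$ is not zero.
\end{lemma}

\begin{proof}
Write $[{\bf X}]=\n\cdot{\bf X}\n$ for a matrix ${\bf X}$. Expanding the triple
products gives $\kk=\U\Pi\dot\n$, where
\[
\Pi\vv=\vv-\frac{\K\n\cdot\vv}{[\K]}\n,\qquad
\U\vv=\E\vv-\frac{[\K\I]\vv-(\I\n\cdot\vv)\K\n+(\K\I\n\cdot\vv)\n-[\I]\K\vv}{[\K]} .
\]
We have
\[
[\K]\tr\U=[\K]\tr\E-3[\K\I]+[\I]\tr\K,\qquad
\K\n\cdot\U\n=[\K\E]-2[\K\I]+2\frac{[\I][\K^2]}{[\K]} .
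\]
Subtracting, and using $(\tr\E)\one-\E=2\I$, we get
\[
[\K]\tr(\U\Pi)=[\K\I]+\frac{[\I]}{[\K]}\big[\K((\tr\K)\one-2\K)\big]>0 .
\]
Hence $\U\Pi\ne0$. This matrix annihilates $\n$ and $\dot\n$, so
$\U\Pi(\n\times\dot\n)\neq0$. For $\Q=e^{z\n^\times}$ we have
$\kk(t,\Q\R)=\Q\U\Pi\Q^{\Tr}\dot\n$, whose derivative at $z=0$ is
$-\U\Pi(\n\times\dot\n)$.
\end{proof}

We now separate the two attitude errors $\xi=(x,y)$ that the coils drive directly from
the error $z$ about the field. For plane vectors we write
$\xi\times\dot\xi=x\dot y-y\dot x$.

\begin{lemma}\label{normal}
In a neighborhood of $\R_*(t)$ of uniform size there are coordinates $\theta=(\xi,z)$,
with $|\theta|$ comparable to the angle between $\R$ and $\R_*(t)$, and a variable
$p=\n\cdot(\HH-\HH_*)+O(|\theta|)$, such that
\begin{align}
a\dot z+w\,\xi\times\dot\xi&=p+O(|\theta|), \label{zeq}\\
\dot p&=rp+u\,\xi\times\dot\xi+f+\n\cdot\dd+O(|\theta|). \label{peq}
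\end{align}
The coefficients $a,w,r,u$ and the terms $O(|\theta|)$ are smooth functions of
$(t,\theta)$ alone, periodic for $t\ge t_*$. With
$\chi(t)=\nabla_\xi r(t,0)$ and $\kappa(t,z)=\nabla_\xi u(t,0,z)$, the following hold.
\begin{itemize}
\item[(i)] At $\theta=0$ we have $a=w=1$ and $r=\rho_*$. Moreover, $u=0$ whenever
$\xi=0$.
\item[(ii)] $\kappa(t,0)=0$ if and only if $\kk_*(t)=0$.
\item[(iii)] If $\dot\n(t)\ne0$, then $\chi(t)\ne0$, and $\kappa(t,0)$ and
$\partial_z\kappa(t,0)$ are not both zero.
\item[(iv)] For $v\in\mathbb{R}^2$, a smooth feedback $\m(t,\theta,\dot\theta,v)$ with
$|\m|\le C(1+|\dot\theta|^2+|v|)$ gives $\ddot\xi=v+O(\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Two one-forms.} Fix $t$ and identify the tangent vector $\Om^\times\R$ with $\Om$.
The derivative of $\I$ along $\Om$ is $\Om^\times\I-\I\Om^\times$. The Lie bracket of
the fields with constant $\Om_1,\Om_2$ is $-\Om_1\times\Om_2$. For fixed $\vv$, the
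exterior derivative of the one-form $\Om\mapsto\vv\cdot\I\Om$ is therefore
\begin{equation}
\vv\cdot\big(\Om_1\times\I\Om_2+\I\Om_1\times\Om_2-\I(\Om_1\times\Om_2)\big)
=\E\vv\cdot(\Om_1\times\Om_2).
\label{ext}
\end{equation}
Let $\alpha(\Om)=\n\cdot\I\Om$, $\beta(\Om)=\dot\n\cdot\I\Om$, and
$\tilde\beta=\beta-\rho\alpha$. This correction of $\beta$ is the one used in Rumin's
complex on a contact manifold \cite{rumin94}. Differentiating $\rho$ gives
$\rd\rho(\Om)=\Om\cdot(\K\n\times\cc+\K\cc\times\n)/(\n\cdot\K\n)$. Hence
\begin{equation}
\rd\tilde\beta(\Om_1,\Om_2)=\kk\cdot(\Om_1\times\Om_2),\qquad
\rd\tilde\beta\wedge\alpha=0,
\label{dbeta}
\end{equation}
where the second identity follows from $\kk\cdot\I\n=0$.

{\it Coordinates.} Choose smooth periodic orthonormal vectors $\e_1,\e_2$ with
$\e_1\times\e_2=\n$. Let $\Phi(t,\xi)$ be the attitude reached in unit time by a
torque-free body that starts at $\R_*(t)$ with momentum $x\e_1+y\e_2$. Set
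\[
\R=e^{z\n^\times}\Phi(t,\xi).
\]
At $\theta=0$ the coordinate vectors are $\I^{-1}\e_1,\I^{-1}\e_2,\n$, which are
independent. This defines a chart, uniformly in $t$ by periodicity.

A torque-free body conserves its momentum, so $\alpha$ annihilates
$W=x\partial_x+y\partial_y$. Any smooth one-form that annihilates $W$ is a smooth
combination of $\rd z$ and $\sigma=x\,\rd y-y\,\rd x$. Indeed, $xP+yQ=0$ forces $Q=xw$
and $P=-yw$ with $w$ smooth. Thus $\alpha=a\,\rd z+w\sigma$. At $\theta=0$ we have
$a=\n\cdot\I\n>0$, and (\ref{ext}) gives $2w=\n\cdot\K\n/\det\J>0$. Rescale $\xi$ and
$z$ by positive functions of $t$ so that $a=w=1$ there, and shrink the chart so that
$a,w\ge1/2$.

Let $F(t,\xi,z)$ be the integral of $\tilde\beta$ along the segments from $(0,0)$ to
$(0,z)$ and from $(0,z)$ to $(\xi,z)$. Then $\tilde\beta-\rd F$ annihilates $W$, and on
the axis $\xi=0$ it also annihilates $\partial_z$. Consequently
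\begin{equation}
\tilde\beta=\rd F+\ell\alpha+u\sigma,\qquad
\beta=\rd F+r\alpha+u\sigma,\qquad r=\rho+\ell,
\label{split}
\end{equation}
with $\ell,u$ smooth and $\ell=0$ on the axis.

{\it The coefficients.} By (\ref{dbeta}),
\[
\ell\,\rd\alpha\wedge\alpha+a(Wu+2u)\,\rd x\wedge\rd y\wedge\rd z=0 .
\]
On the axis, $\rd\alpha\wedge\alpha=2aw\,\rd x\wedge\rd y\wedge\rd z$. The terms of
order zero and one in $\xi$ give $u=0$ and $2w\nabla_\xi\ell+3\kappa=0$ on the axis.
This proves (i). It also shows that, on the axis,
\[
\rd\tilde\beta=\rd\ell\wedge\alpha=-\frac{3a}{2w}(\kappa\cdot\rd\xi)\wedge\rd z .
\]
So $|\kappa|$ and $|\kk|$ are comparable there. This proves (ii) and, by Lemma
\ref{simple}, the second claim of (iii). At $\theta=0$, (\ref{split}) gives
$\rd\beta-\rho_*\rd\alpha=(\chi\cdot\rd\xi)\wedge\rd z$. By (\ref{ext}) the left side
is represented by $\E\cc$, which is not zero if $\dot\n\ne0$. Hence $\chi\ne0$.

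{\it The dynamics.} Along a motion,
\begin{equation}
\HH-\HH_*=\B(t,\theta)\dot\theta+O(|\theta|),
\label{mom}
\end{equation}
where $\B$ is invertible, $\alpha(\dot\theta)=\n\cdot\B\dot\theta$, and
$\beta(\dot\theta)=\dot\n\cdot\B\dot\theta$. Since $\n\cdot(\m\times\bb)=0$, the
quantity $h=\n\cdot(\HH-\HH_*)$ satisfies
\[
h=\alpha(\dot\theta)+O(|\theta|),\qquad
\dot h=\beta(\dot\theta)+f+\n\cdot\dd+O(|\theta|).
\]
Put $p=h-F$. Both $F$ and $\partial_tF$ are $O(|\theta|)$, so (\ref{split}) yields
(\ref{zeq}) and (\ref{peq}).

Finally, differentiating (\ref{mom}) shows that
$\ddot\theta-\B^{-1}(\m\times\bb+\dd)$ is a smooth function of $(t,\theta,\dot\theta)$
of size $O(1+|\dot\theta|^2)$. The vectors $\B^{-1}(\m\times\bb)$ fill $\ker\alpha$,
which projects onto the $\xi$-plane because $a\ne0$. This proves (iv).
\end{proof}

A special case is a field of constant inertial direction, as on the magnetic equator of
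a dipole. Then $\beta=0$ and $F=r=u=0$, so (\ref{peq}) becomes
\begin{equation}
\dot p=f+\n\cdot\dd+O(|\theta|).
\label{equator}
\end{equation}

\section{The proof of the accuracy law}

\begin{definition}
A causal controller assigns to each disturbance with $|\dd|\le\delta$ a measurable
input with $|\m|\le M$, in such a way that $\m$ on $[0,t]$ depends only on $\dd$ on
$[0,t]$. The best pointing error is
\[
\Err(M,\delta)=\inf_{\rm controllers}\ \sup_{\dd}\ \sup_{t\ge0}\
{\rm angle}(\R(t),\R_*(t)).
\]
\end{definition}

This class contains all state feedbacks, with or without memory, and also controllers
that measure the disturbance. We use one standard result, and only for part (c) of the
main theorem. It combines \cite[Chapter 14]{rugh96} with \cite[Lemma 9.2]{khalil02}.

\begin{theorem}\label{standard}
Suppose that a smooth periodic control system has an equilibrium at which its
linearization is controllable. Then a bounded linear time-varying feedback makes the
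equilibrium exponentially stable. Under this feedback, a solution that starts at the
equilibrium and is subject to a sufficiently small perturbation of size $\delta$ stays
within $O(\delta)$ of it.
\end{theorem}

When $\n$ is not constant, define $N$ and $j$ by
\begin{equation}
N=2j+3=\begin{cases}
3 & \mbox{if } \lambda<0,\\
5 & \mbox{if } \lambda=0, \mbox{ or if } \lambda>0 \mbox{ and } \langle|\kk_*|\rangle>0,\\
7 & \mbox{if } \lambda>0 \mbox{ and } \langle|\kk_*|\rangle=0 .
\end{cases}
\label{N}
\end{equation}
We begin with the lower bounds, taking the field of constant direction first.

\begin{lemma}\label{lower}
If $\n$ is constant, then $\Err(M,\delta)\ge c\delta$. Otherwise
$\Err(M,\delta)\ge c\min\{\delta,(\delta^2/M)^{1/N}\}$.
\end{lemma}

\begin{proof}
Suppose that, for each disturbance, a controller achieves $|\theta|\le\eps$ for all
$t\ge t_1$, where $t_1\ge t_*$ may depend on the disturbance. We may assume that $\eps$
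is below a small constant, since otherwise there is nothing to prove. All estimates
below are for $t\ge t_1$.

{\it The rate.} Let $V=\sqrt{\eps M}$ and $\tau=\sqrt{\eps/M}$. Fix $t$ and let
$\vv=\HH(t)-\HH_*(t)$. Since $|\dot\HH-\dot\HH_*|\le CM$, equation (\ref{mom}) gives
\[
\dot\theta=\B(t,0)^{-1}\vv+O\big((\tau+\eps)|\vv|+M\tau+\eps\big)
\quad\mbox{on } [t,t+\tau].
\]
The integral of the left side has norm at most $2\eps$. As $\tau+\eps$ is small, it
follows that $\tau|\vv|\le C\eps$. Hence
\begin{equation}
|\dot\theta|+|p|\le CV .
\label{rate}
\end{equation}

{\it Constant direction.} Take $\dd=\pm\delta\n$ with the sign of $\langle f\rangle$.
Here and below, the sign of zero is $+$. Since $p$ is bounded, the long-time mean of
(\ref{equator}) gives $\delta\le C\eps$.

{\it Any $\lambda$.} By (\ref{zeq}), (\ref{peq}), and (\ref{rate}),
\begin{equation}
p=\dot z+O(\eps+\eps V),\qquad \dot p=\rho_*p+f+\n\cdot\dd+O(\eps+\eps V).
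\label{crude}
\end{equation}
Fix a smooth $\varphi\ge0$ with integral one and support in $(t_*,t_*+T)$. Take
$\dd=\pm\delta\n$ with the sign of $\int\varphi f$, and shift $\varphi$ beyond $t_1$ by
a multiple of $T$. Integration by parts gives
\[
\delta\le\Big|\int\varphi\,(f+\n\cdot\dd)\Big|
\le\Big|\int(\dot\varphi+\rho_*\varphi)\dot z\Big|+C(\eps+\eps V)\le C(\eps+\eps V).
\]

{\it The case $\lambda=0$.} Let $\bar p=\sup_{t\ge t_1}|p|$. By (\ref{crude}), the mean
of $p$ over an interval of length $\tau_0\le1$ is $O(\eps/\tau_0+\eps V)$. By
(\ref{peq}), $|\dot p|\le C(\bar p+1+\eps^2V)$. Therefore
\[
\bar p\le C(\eps/\tau_0+\eps V)+C\tau_0(\bar p+1+\eps^2V).
\]
A small fixed $\tau_0$ gives $\bar p\le C(1+\eps V)$. Define
\[
\mu(t)=\exp\Big(-\int_0^t(\rho_*-\lambda)\Big).
\]
For any value of $\lambda$, this function is positive and eventually periodic. Since
$r-\rho_*$ and $u$ are $O(\eps)$, we now have
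\[
\frac{\rd}{\rd t}(\mu p)=\mu(f+\n\cdot\dd)+O(\eps+\eps^2V).
\]
Take $\dd=\pm\delta\n$ with the sign of $\langle\mu f\rangle$. The long-time mean gives
$\delta\le C(\eps+\eps^2V)$.

{\it The case $\lambda>0$.} By Lemma \ref{normal}(i),(ii), $u=O(\eps^j)$. Let
\[
p_f(t)=-\int_t^\infty e^{-\int_t^s\rho_*}f(s)\,\rd s,
\]
which is a bounded solution of $\dot p_f=\rho_*p_f+f$. Then $q=\mu(p-p_f)$ satisfies
\[
\dot q=(\lambda+r-\rho_*)q+\mu\,\n\cdot\dd+O(\eps+\eps^{j+1}V),
\]
and $\lambda+r-\rho_*\ge0$ for small $\eps$. Define a disturbance recursively. On
$[i,i+1)$, $i=0,1,\dots$, let $\dd=\pm\delta\n$ with the sign of $q(i)$, using $+$ if
the attitude is outside the chart. This is well defined because the controller is
causal. If the last term were bounded by $\frac12\delta\inf\mu$, then $q$ would
eventually keep one sign, and $|q|$ would grow at least linearly. This contradicts
(\ref{rate}).

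For nonconstant $\n$ we have thus proved, in every case,
\begin{equation}
\delta\le C(\eps+\eps^{j+1}V)=C\big(\eps+\sqrt{\eps^NM}\big).
\label{tradeoff}
\end{equation}
The lemma follows.
\end{proof}

Next we construct a controller. In each short sampling interval it moves $\xi$ around a
small loop, chosen from the following family.

\begin{lemma}\label{loops}
Let $A\in\mathbb{R}$ and $Y,Z\in\mathbb{R}^2$ satisfy $|A|,|Y|,|Z|\le1$. There is a
smooth curve $X:[0,1]\to\mathbb{R}^2$, zero near both ends and with $C^2$ norm bounded
by an absolute constant, such that
\[
\int X\times X'=A,\quad \int X=Y,\quad \int X\,(X\times X')=Z,\quad
\int XX^{\Tr}(X\times X')=O(|A|).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ go once around a circle through the origin in time $1/5$, resting at the
origin near both ends. By Green's theorem, $\int_\Gamma\sigma\ne0$ and
$\int_\Gamma\xi\sigma\ne0$. Scale and, if necessary, reverse $\Gamma$ to get $\Gamma_1$
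with $\int_{\Gamma_1}\sigma=A/2$. Scale and rotate $\Gamma$ to get $\Gamma_2$ with
$\int_{\Gamma_2}\xi\sigma=Z/2$. Let $-\Gamma_i$ denote the image of $\Gamma_i$ under
$\xi\mapsto-\xi$.

Form $X$ from five pieces: $\Gamma_1$, $-\Gamma_1$, $\Gamma_2$, the time reversal of
$-\Gamma_2$, and $Y$ times a fixed bump function of integral one. The contributions to
the four integrals are $(A,0,0,O(A^2))$ from the first pair, $(0,0,Z,0)$ from the
second pair, and $(0,Y,0,0)$ from the last piece.
\end{proof}

Assume that $\n$ is not constant. Let $L$ be a large constant, to be fixed later, and
choose an amplitude $\eps$ and a sampling period $\tau$ with
\begin{equation}
0<\eps\le\min\{\eta,1/L\},\qquad \tau=\frac{\eps^{j+2}}{L\eta}.
\label{scales}
\end{equation}
Since $j\le2$, these choices imply
\begin{equation}
\tau\le\eps^{j+1}/L,\qquad \eps^5\le\tau\eta\le\eps^2 .
\label{small}
\end{equation}
Let $z_*(t)=0$ if $j\le1$. If $j=2$, let $z_*(t)=\eps\zeta(t)$, where $\zeta$ is a
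fixed smooth function with values in $[0,1]$, $\zeta(0)=0$, and $\zeta=1$ for $t\ge1$.

From now on, $t_i=i\tau$, and a subscript $i$ denotes a value at $t_i$. At time $t_i$
the controller computes
\begin{equation}
A_i=(z_i-z_{*i}+\tau p_i)/\eps^2
\label{area}
\end{equation}
and two vectors $Y_i,Z_i$ specified below. It takes the corresponding curve $X$ of
Lemma \ref{loops}. On $[t_i,t_{i+1}]$ it applies the feedback of Lemma \ref{normal}(iv)
with
\begin{equation}
\xi_c(t)=\eps X\Big(\frac{t-t_i}{\tau}\Big),\qquad
v=\ddot\xi_c-\frac2\tau(\dot\xi-\dot\xi_c)-\frac1{\tau^2}(\xi-\xi_c).
\label{law}
\end{equation}

\begin{lemma}\label{step}
Let $L$ be large enough. Suppose that the inequalities
\begin{equation}
|z_i-z_{*i}|\le\eps^2/2,\qquad \tau|p_i|\le\eps^2/2,\qquad |Y_i|,|Z_i|\le1
\label{induction}
\end{equation}
hold at sample $i$ and at all earlier samples. Then $|\theta|\le C\eps$ and
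$|\m|\le C\eps/\tau^2$ on $[t_i,t_{i+1}]$, and
\begin{gather}
|z_{i+1}-z_*(t_{i+1})|\le C(\eps^3+\eps\tau), \label{zstep}\\
p_{i+1}=\Big(1+\tau\big(\rho_{*i}+\eps\chi_i\cdot Y_i+O(\eps^2+\tau+|z_{*i}|)\big)\Big)p_i
+\eps^3\kappa(t_i,z_{*i})\cdot Z_i+O(\tau\eta). \label{pstep}
\end{gather}
The constants do not depend on $L$.
\end{lemma}

\begin{proof}
By induction, we may assume the conclusions for the earlier intervals. By
(\ref{induction}), $|A_i|\le1$, so the loop exists. The error $\xi-\xi_c$ starts at
rest at $t=0$. It obeys a critically damped equation with time constant $\tau$ and
bounded forcing. Hence $|\xi-\xi_c|\le C\tau^2$ and $|\dot\xi-\dot\xi_c|\le C\tau$.
Since $\tau\le\eps$,
\[
|\xi|\le C\eps,\qquad |\dot\xi|\le C\eps/\tau,\qquad
\xi\times\dot\xi=\xi_c\times\dot\xi_c+O(\eps\tau).
\]
As long as $|z|\le2\eps$, equation (\ref{peq}) gives
$|\dot p|\le C(|p|+\eps^3/\tau+\eta)$. By Gronwall's inequality,
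$|p-p_i|\le C\eps^2$. Equation (\ref{zeq}) then gives
\begin{equation}
\dot z=p_i-\xi_c\times\dot\xi_c+O(\eps^3/\tau+\eps)=O(\eps^2/\tau).
\label{zdot}
\end{equation}
Thus $|z-z_{*i}|\le C\eps^2<\eps$, so these estimates hold on the whole interval. In
particular, $|\theta|\le C\eps$ and $|\dot\theta|\le C\eps/\tau$, and Lemma
\ref{normal}(iv) gives the bound on $\m$. Integrating (\ref{zdot}) and using
(\ref{area}) and $\dot z_*=O(\eps)$ proves (\ref{zstep}).

We now integrate (\ref{peq}) over the interval. Its last three terms contribute
$O(\tau\eta)$. Since
\[
r=\rho_{*i}+\chi_i\cdot\xi_c+O(\eps^2+\tau+|z_{*i}|),
\]
the term $rp$ contributes the term proportional to $\tau p_i$ in (\ref{pstep}), with an
error $O(\tau\eps^2)=O(\tau\eta)$. Because $u$ vanishes for $\xi=0$, both $\partial_tu$
and $\partial_zu$ are $O(|\xi|)$. Therefore
\[
u=\kappa(t_i,z_{*i})\cdot\xi_c
+\tfrac12\xi_c^{\Tr}\nabla_\xi^2u(t_i,0,z_{*i})\xi_c+O(\eps^3+\eps\tau).
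\]
By Lemma \ref{loops},
\[
\int u\,\xi\times\dot\xi=\eps^3\kappa(t_i,z_{*i})\cdot Z_i
+O(\eps^4|A_i|+\eps^5+\eps^3\tau).
\]
By (\ref{zstep}) for the preceding interval, or by $A_0=0$ when $i=0$,
\[
\eps^4|A_i|\le C(\eps^5+\eps^3\tau)+\eps^2\tau|p_i|.
\]
Finally, $\eps^5+\eps^3\tau\le2\tau\eta$. This proves (\ref{pstep}).
\end{proof}

\begin{lemma}\label{upper}
If $\n$ is not constant and $M\ge C\eta^{2-N}$, then
$\Err(M,\delta)\le C(\eta^2/M)^{1/N}$.
\end{lemma}

\begin{proof}
We choose $Y_i$ and $Z_i$ so that (\ref{pstep}) takes the form
$p_{i+1}=(1+\tau\gamma_i)p_i+O(\tau\eta)$, where the $\gamma_i$ are bounded and
\begin{equation}
\tau\sum_{l=i}^{i'-1}\gamma_l\le C-\gamma\,(t_{i'}-t_i)\qquad (i<i')
\label{decay}
\end{equation}
for some $\gamma>0$. Since $p_0=0$ and $0\le1+\tau\gamma_l\le e^{\tau\gamma_l}$,
summing a geometric series then gives $|p_i|\le C\eta/\gamma$. To verify (\ref{decay})
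we replace Riemann sums by integrals, at a cost of $O(\tau)$ per unit time. The initial
nonperiodic interval affects only the constant $C$.

{\it The case $\lambda<0$.} Take $Y_i=Z_i=0$. Then $\gamma_i=\rho_{*i}+O(\eps)$, so we
may take $\gamma=|\lambda|/2$. Thus $|p_i|\le C\eta$.

{\it The case $\lambda=0$.} By Lemma \ref{normal}(iii), $\langle|\chi|^2\rangle>0$.
Take $Y_i=-\chi_i/\sup|\chi|$ and $Z_i=0$. Here $\tau\le\eps^2$, so
\[
\gamma_i=\rho_{*i}-\eps|\chi_i|^2/\sup|\chi|+O(\eps^2).
\]
We may take $\gamma=c\eps$. Thus $|p_i|\le C\eta/\eps$.

{\it The case $\lambda>0$.} Let $\psi(t)=\kappa(t,0)$ if $j=1$, and
$\psi(t)=\partial_z\kappa(t,0)$ if $j=2$. By Lemma \ref{normal}(ii),(iii),
$\langle|\psi|^2\rangle>0$, and
\[
\kappa(t,z_*(t))=\eps^{j-1}(\psi(t)+O(\eps))\qquad\mbox{for } t\ge t_*+1 .
\]
Let $G=(\lambda+1)/\langle|\psi|^2\rangle$ and $Y_i=0$. Take $Z_i=0$ for $t_i<t_*+1$,
and $Z_i=-G\psi_ip_i/(L\eta)$ afterwards. By (\ref{scales}),
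$\gamma_i=\rho_{*i}-G|\psi_i|^2+O(\eps)$ for $t_i\ge t_*+1$. We may take $\gamma=1/2$.
Thus $|p_i|\le C\eta$.

These estimates hold at sample $i+1$ whenever (\ref{induction}) holds through sample
$i$. In all three cases they give, together with (\ref{zstep}),
\[
\tau|p_{i+1}|\le C\eps^2/L,\qquad |Z_{i+1}|\le C/L,\qquad
|z_{i+1}-z_*(t_{i+1})|\le C\eps^2/L,
\]
with $C$ independent of $L$. Every smallness condition on $\eps$ used above follows
from $\eps\le1/L$. Fix $L$ large. Since (\ref{induction}) holds at $i=0$, it holds for
all $i$. Hence, for all times and all disturbances,
\[
|\theta|\le C\eps,\qquad |\m|\le C\eps/\tau^2=C_1\eta^2/\eps^N .
\]
Take $\eps=(C_1\eta^2/M)^{1/N}$. As $\eta$ is bounded above by a constant,
(\ref{scales}) is satisfied when $M\ge C\eta^{2-N}$.
\end{proof}

We now compare these bounds with the linear theory. Suppose that $\R_*$ is a periodic
uncontrolled motion, that is, $t_*=0$ and $\dot\HH_*=\g(t,\R_*)$. Then $f=0$ and
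$\eta=\delta$. The linearization of (\ref{zeq}) and (\ref{peq}) satisfies (\ref{crude})
without the terms $\eps V$. The same integration by parts gives $\delta\le C\eps$,
whatever the size of $\m$. If the linearization is controllable, Theorem \ref{standard}
gives $\Err(M,\delta)\le C\delta$ in the nonlinear system for small $\delta$ and all
$M\ge1$. This covers the range $M\le C\delta^{2-N}$ left open by Lemma \ref{upper},
because $(\delta^2/M)^{1/N}\ge c\delta$ in that range.

It remains to evaluate (\ref{N}) for the usual missions. In inertial pointing $\R_*$ is
eventually constant. Then $\rho_*=\frac12\frac{\rd}{\rd t}\log(\n\cdot\K\n)$ for large
$t$, so $\lambda=0$.

For nadir pointing on a circular orbit of rate $\omega_0>0$, the desired body frame is
the local vertical and local horizontal frame. Its first axis is along the velocity,
its third axis points to nadir, and its angular velocity is $(0,-\omega_0,0)$. We
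resolve vectors in this frame, so that $\I=\J$. Let $i_m$ be the magnetic inclination,
$s_m=\sin i_m\ne0$, $c_m=\cos i_m$, and $\nu=\omega_0t$. Up to a constant factor, the
dipole field of \cite{psiaki01,yang16} and its inertial derivative are
\begin{equation}
\bb=(s_m\cos\nu,\,-c_m,\,2s_m\sin\nu),\qquad
\dot\bb=3\omega_0s_m(-\sin\nu,\,0,\,\cos\nu).
\label{field}
\end{equation}
Assume $J_{12}=J_{23}=0$. Then $K_{12}=K_{23}=0$ and
$K_{13}=-J_{13}(J_{11}-J_{22}+J_{33})$. With $v=(\cos\nu,\sin\nu)^{\Tr}$, we have
\begin{gather*}
D:=\bb\cdot\K\bb=v^{\Tr}\SM v,\qquad
\SM=\begin{bmatrix}s_m^2K_{11}+c_m^2K_{22}&2s_m^2K_{13}\\
2s_m^2K_{13}&4s_m^2K_{33}+c_m^2K_{22}\end{bmatrix},\\
P:=\dot\bb\cdot\K\bb=3\omega_0s_m^2\big(K_{13}(v_1^2-2v_2^2)+(2K_{33}-K_{11})v_1v_2\big).
\end{gather*}
Let $\Delta=\sqrt{\det\SM}$. Diagonalizing $\SM$ by a rotation and integrating gives
\[
\Big\langle\frac{vv^{\Tr}}{v^{\Tr}\SM v}\Big\rangle
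=\frac{\SM^{-1/2}}{\tr\SM^{1/2}}
=\frac{{\rm adj}\,\SM+\Delta\one}{\Delta(\tr\SM+2\Delta)} .
\]
Since $\rho_*=P/D-\frac{\rd}{\rd t}\log|\bb|$, we obtain
\begin{equation}
\lambda=J_{13}\,
\frac{3\omega_0s_m^2(J_{11}-J_{22}+J_{33})(\Delta+c_m^2K_{22})}{\Delta(\tr\SM+2\Delta)} .
\label{nadir}
\end{equation}
By (A1), $\lambda$ has the sign of the matrix entry $J_{13}$.

The degenerate case does not occur here. Suppose that $J_{13}\ne0$ and that $\kk_*$
vanishes over a period. Then the trigonometric polynomial
\[
D^2|\bb|\kk_*=D^2\E\dot\bb-DP\,\E\bb-D(\K\bb\times\dot\bb+\K\dot\bb\times\bb)\times\J\bb
+2P(\K\bb\times\bb)\times\J\bb
\]
vanishes also for complex $\nu$, with all products extended bilinearly. Since $D$ is
not constant, it has a complex zero. There $P\ne0$, because the null lines of the
indefinite form $P$ are real and those of the definite form $D$ are not. At this zero,
$\bb\ne0$ and
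\[
\bb\cdot\K\bb=0,\qquad (\K\bb\cdot\J\bb)\,\bb=(\bb\cdot\J\bb)\,\K\bb .
\]
If $\bb\cdot\J\bb\ne0$, then $\bb$ is an eigenvector of $\K$ and hence of $\J$. This
makes $\bb\cdot\J\bb$ a multiple of $\bb\cdot\K\bb=0$, a contradiction. So
$\bb\cdot\J\bb=\bb\cdot\K\bb=\bb\cdot\K\J\bb=0$, which means $\bb\cdot\J^l\bb=0$ for
$l=1,2,3$. By the Vandermonde determinant, the component of $\bb$ in each eigenspace of
$\J$ has zero square. Thus $\bb$ lies in the single multiple eigenspace, and
\[
0=\bb\cdot\bb=1+3s_m^2\sin^2\nu .
\]
Then $\sin\nu$ is imaginary and $\cos\nu$ is real. The imaginary part of $\bb$ is a
nonzero multiple of $(0,0,1)$, and it is an eigenvector of $\J$. This contradicts
$J_{13}\ne0$.

The degenerate case does occur for other profiles. Take $\J={\rm diag}(8,5,5)$, so that
$\E={\rm diag}(2,8,8)$ and $\K={\rm diag}(16,40,40)$ in the body frame. Evaluate
(\ref{rhok}) with $\n$ and $\dot\n$ replaced by
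\[
\n_\phi=(\sin\phi,0,\cos\phi),\qquad \vv_\phi=(-\cos\phi,0,\sin\phi).
\]
The vector $\kk$ lies in the plane of these two vectors and is orthogonal to
$\J\n_\phi$. Also, $\kk\cdot\vv_\phi$ equals $-1$ at $\phi=0$ and $20$ at $\phi=\pi/2$.
Hence $\kk=0$ for some $\phi\in(0,\pi/2)$. For the field (\ref{field}), $\dot\n$ never
vanishes, so we may define a periodic $\R_*$ that carries $\n_\phi$ to $\n$ and
$\vv_\phi$ to $\dot\n/|\dot\n|$. Then $\kk_*\equiv0$. Moreover $\lambda>0$, because
$\vv_\phi\cdot\K\n_\phi=24\sin\phi\cos\phi>0$.

Together these results prove the main theorem.

\begin{theorem}\label{main}
Consider system (\ref{model}) under (A1)--(A3), with $0<\delta\le1$ and $M\ge1$. There
are constants $c,C>0$, depending only on $\J,\bb,\g,\R_*$, such that the following
hold.
\begin{itemize}
\item[(a)] If the inertial direction $\n$ of the field is constant, then
$\Err(M,\delta)\ge c\delta$ for every $M$.
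\item[(b)] If $\n$ is not constant, let $N\in\{3,5,7\}$ be given by (\ref{N}). Then
\[
c\min\Big\{\delta,\Big(\frac{\delta^2}{M}\Big)^{1/N}\Big\}\le\Err(M,\delta)
\le C\Big(\frac{\eta^2}{M}\Big)^{1/N},
\]
where the upper bound requires $M\ge C\eta^{2-N}$ and is achieved by the state feedback
(\ref{law}). In particular, for fixed $\delta$, the best pointing error has the exact
order $M^{-1/N}$ as $M\to\infty$.
\item[(c)] If $\R_*$ is a periodic uncontrolled motion, the best pointing error of the
linearized model is at least $c\delta$ for every $M$. If, in addition, $\n$ is not
constant and the linearized model is controllable, then for all $\delta\le c$ and
$M\ge1$ the error $\Err(M,\delta)$ is within constant factors of
$\min\{\delta,(\delta^2/M)^{1/N}\}$.
\item[(d)] For inertial pointing with nonconstant $\n$, we have $N=5$. For nadir
pointing in the field (\ref{field}) with $\sin i_m\ne0$ and $J_{12}=J_{23}=0$, we have
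$N=3$ if $J_{13}<0$ and $N=5$ if $J_{13}\ge0$. In the same field, some bodies and
profiles have $N=7$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bounds are not caused by an initial transient, since their proof uses only
large times. For $\lambda\le0$ they are produced by one of the two periodic torques
$\pm\delta\n(t)$, so advance knowledge of the disturbance would not improve the order.
\end{remark}

\begin{remark}
Part (c) shows that linear designs have the optimal order for $M$ up to order
$\delta^{2-N}$. Accuracy beyond that range is paid for in angular rate. The proof of
the first inequality in (\ref{tradeoff}) applies to any bound $V\ge\eps$ on
$|\dot\theta|$. An error $\eps$ much smaller than $\delta$ therefore forces worst-case
rates of at least $c\delta/\eps^{j+1}$.
\end{remark}

\section{Conclusions}

We have determined the order of the best pointing error of a rigid spacecraft with
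strong magnetic coils in a periodic field. If the field direction turns, the missing
torque axis imposes no positive limit on accuracy. Asymptotically, the dipole moment
needed for an error $\eps$ grows like $\eps^{-3}$, $\eps^{-5}$, or $\eps^{-7}$, and the
exponent is computed from the inertia, the field, and the desired attitude. The lower
bounds apply to every causal controller. The matching controller assumes an exact model
apart from the disturbance, exact state information, and unlimited coil bandwidth, and
we have not optimized its constants.

\begin{thebibliography}{99}

\bibitem{zhou10} Z. Zhou, Spacecraft attitude tracking and maneuver using combined
magnetic actuators, AIAA conference paper, 2010, NASA Technical Reports Server
20100036836.

\bibitem{psiaki01} M. L. Psiaki, Magnetic torquer attitude control via asymptotic
periodic linear quadratic regulation, {\it J. Guidance, Control, and Dynamics} 24
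(2001), 386--394.

\bibitem{zl11} A. M. Zanchettin and M. Lovera, $H_\infty$ attitude control of
magnetically actuated satellites, {\it Proc. 18th IFAC World Congress}, 2011.

\bibitem{la04} M. Lovera and A. Astolfi, Spacecraft attitude control using magnetic
actuators, {\it Automatica} 40 (2004), 1405--1414.

\bibitem{gm19} A. Gatherer and Z. Manchester, Magnetorquer-only attitude control of
small satellites using trajectory optimization, paper AAS 19-927, 2019.

\bibitem{msc26} P. McKeen, N. Scheuer, and K. Cahoy, A feasibility-aware attitude
trajectory planner for small satellites, arXiv:2612.16983.

\bibitem{bhat05} S. P. Bhat, Controllability of nonlinear time-varying systems:
applications to spacecraft attitude control using magnetic actuation, {\it IEEE Trans.
Automatic Control} 50 (2005), 1725--1735.

\bibitem{yang16} Y. Yang, Controllability of spacecraft using only magnetic torques,
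{\it IEEE Trans. Aerospace and Electronic Systems} 52 (2016), 954--961;
arXiv:1507.06963.

\bibitem{yzk24} Y. Yevgenieva, A. Zuyev, and J. Kalosha, On the controllability of an
orbiting satellite model with electromagnetic-only actuation, arXiv:2408.00697.

\bibitem{mwz22} R. Misra, R. Wisniewski, and A. Zuyev, Attitude stabilization of a
satellite having only electromagnetic actuation using oscillating controls,
{\it Aerospace} 9 (2022), 444.

\bibitem{liu97} W. Liu, An approximation algorithm for nonholonomic systems,
{\it SIAM J. Control and Optimization} 35 (1997), 1328--1365.

\bibitem{ms03} P. Morin and C. Samson, Practical stabilization of driftless systems on
Lie groups: the transverse function approach, {\it IEEE Trans. Automatic Control} 48
(2003), 1496--1508.

\bibitem{ms05} P. Morin and C. Samson, Control of underactuated mechanical systems by
the transverse function approach, {\it Proc. 44th IEEE Conference on Decision and
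Control}, 2005.

\bibitem{bs09} M. Barbero-Li\~n\'an and M. Sigalotti, High order sufficient conditions
for tracking, arXiv:0911.5365.

\bibitem{jean01} F. Jean, Complexity of nonholonomic motion planning,
{\it International J. Control} 74 (2001), 776--782.

\bibitem{mp25} M. Motta and D. Prandi, Asymptotics of motion planning complexity for
control-affine systems, arXiv:2511.17130.

\bibitem{gr58} L. E. Goodman and A. R. Robinson, Effect of finite rotations on
gyroscopic sensing devices, {\it J. Applied Mechanics} 25 (1958), 210--213.

\bibitem{rumin94} M. Rumin, Formes diff\'erentielles sur les vari\'et\'es de contact,
{\it J. Differential Geometry} 39 (1994), 281--330.

\bibitem{rugh96} W. J. Rugh, {\it Linear System Theory}, 2nd ed., Prentice Hall, 1996.

\bibitem{khalil02} H. K. Khalil, {\it Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\end{thebibliography}

\end{document}
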